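# Sharp worst-case rates for a limited memory Quasi-Newton method in strongly convex multi-objective optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the limited memory Quasi-Newton method of Lapucci and Mansueto, which converges R-linearly on strongly convex multi-objective problems. Let the initial matrix be the identity, let all Hessian eigenvalues lie in $[a,b]$ with $a\le 1\le b$, and put $\kappa=b/a$. For every fixed memory size $M$, fixed Wolfe parameters and large $b$, we determine the worst-case rate up to constant factors, the worst case being taken over all numbers of variables and objectives. Reducing the Pareto gap by a small factor $\epsilon$ takes $\Theta(\kappa^2 b\log(1/\epsilon))$ iterations. For $a=1$ this is cubic in $\kappa$, whereas steepest descent is linear in $\kappa$. The asymptotic root convergence factor has a different worst-case order, $1-\Theta(\kappa^{-2})$, which is attained by $5M+2$ quadratic objectives in $5M+1$ variables. Both lower bounds hold with exact line searches whose steps satisfy the Wolfe conditions.

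**Keywords** Multi-objective optimization · Quasi-Newton methods · Limited memory · Worst-case complexity

**Mathematics Subject Classification** 90C29 · 90C53 · 90C60

## 1 Introduction

Descent methods for multi-objective optimization improve all the objectives at every iteration. The basic example is steepest descent [1]. On smooth strongly convex problems with condition number $\kappa$, it needs $O(\kappa\log(1/\epsilon))$ iterations to reach accuracy $\epsilon$ (see [2] and Remark 2).

Quasi-Newton methods try to do better by learning curvature. Ansary and Panda [3] proposed to use one matrix for all the objectives, which keeps the direction subproblem cheap. Lapucci and Mansueto [4] combined this idea with the L-BFGS recursion [5, 6] and the multi-objective Wolfe conditions [7]. They proved R-linear convergence under strong convexity, with a constant that depends on the dimension and deteriorates exponentially with the memory size $M$.

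It is natural to ask how much this guarantee can be improved. With one quadratic objective and exact line searches, the method reduces to conjugate gradients [5], whose complexity is of order $\sqrt\kappa$. The same order is the known lower bound for general first-order span methods in the multi-objective setting [8]. Closest to our question, Chen, Li and Yang [9] noted that a shared matrix may prevent unit steps, and Chen, Tang and Yang [10] traced the short steps to curvature imbalance among the objectives. We know of no earlier lower bound for the method of [4] that grows faster than $\kappa$.

We normalize the initial matrix to the identity, assume Hessian eigenvalues in $[a,b]\ni1$, and set $\kappa=b/a$. For each fixed $M\ge1$ and fixed Wolfe parameters, we prove the following:

- (i) for large $b$, the method may need $\Omega(\kappa^2b\log(1/\epsilon))$ iterations, on problems whose numbers of variables and objectives grow with the length of the run;
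- (ii) for large $b$, its root convergence factor may be $1-O(\kappa^{-2})$ on quadratic problems whose size depends only on $M$;
- (iii) both orders are matched by upper bounds that hold for every Wolfe line search and every number of variables and objectives.

Our examples use the step shortening observed in [10], together with secant pairs that keep the directions almost orthogonal to the gradients. As in the nonconvex counterexamples of Dai [11] and Mascarenhas [12], and those of [13] for vector optimization, we prescribe the iterates first and then build the functions.

Sect. 2 recalls the method. Sect. 3 presents the two examples, Sect. 4 proves the upper bounds, and Sect. 5 concludes. Technical lemmas are proved in Appendix A.

## 2 Preliminaries

We consider the minimization of $F=(f_1,\dots,f_m)^T$ over $\mathbb R^n$.

**Assumption 1** Each $f_j$ is twice continuously differentiable, and $aI\preceq\nabla^2f_j(x)\preceq bI$ for all $x$, where $0<a\le1\le b$.

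Let $\mathcal D(x,d)=\max_j\nabla f_j(x)^Td$. We measure progress by the Pareto gap [14],
$$\mathcal G(x)=\sup_{z}\min_j\,[f_j(x)-f_j(z)],$$
which vanishes exactly at weakly Pareto optimal points. For every $\lambda$ in the unit simplex, strong convexity of $\sum_j\lambda_jf_j$ gives
$$2a\,\mathcal G(x)\le\Big\|\sum_j\lambda_j\nabla f_j(x)\Big\|^2.\tag{1}$$

### 2.1 The limited memory method

Algorithm 1 of [4], with $H^0=I$, works as follows. At iteration $k$, the matrix $B^k=(H^k)^{-1}$ is obtained from $I$ by applying
$$B\mapsto B-\frac{Bs_is_i^TB}{s_i^TBs_i}+\frac{u_iu_i^T}{s_i^Tu_i}\tag{2}$$
for $i=\max\{0,k-M\},\dots,k-1$. The direction $d_{LM}$ minimizes $\mathcal D(x_k,d)+\frac12d^TB^kd$. It is characterized by
$$d_{LM}=-H^kg_k,\qquad g_k=\sum_j\lambda^k_j\nabla f_j(x_k),\tag{3}$$
where $\lambda^k$ lies in the simplex and is supported on the indices attaining $\mathcal D(x_k,d_{LM})$.

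The step $s_k=x_{k+1}-x_k=\alpha_kd_{LM}$ must satisfy the Wolfe conditions
$$F(x_{k+1})\le F(x_k)+\mathbf 1\gamma\,\mathcal D(x_k,s_k),\qquad \mathcal D(x_{k+1},s_k)\ge\sigma\,\mathcal D(x_k,s_k),\tag{4}$$
where $0<\gamma<1/2$ and $\gamma<\sigma<1$. The value $\alpha_k=1$ is tried first. The new pair is completed by
$$u_k=\sum_j\lambda_j^k[\nabla f_j(x_{k+1})-\nabla f_j(x_k)].$$

Under Assumption 1,
$$a\|s_k\|^2\le s_k^Tu_k\le b\|s_k\|^2,\qquad \|u_k\|^2\le b\,s_k^Tu_k,\tag{5}$$
and the iterates converge to a Pareto optimal point $x^*$ [4, Proposition 4].

**Remark 1** The choice $H^0=I$ is the one used in the experiments of [4]. Any other fixed $H^0$ reduces to it by a linear change of variables, with $a$ and $b$ measured in the new variables.

### 2.2 A variational formula

Update (2) does not change when a pair is multiplied by a positive number. The next lemma is our tool for computing with it.

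**Lemma 1** *Let $B$ be obtained from $I$ using the pairs $(d_i,y_i)$, $h\le i<k$, where $D_i=y_i^Td_i>0$. Given $z\in\mathbb R^n$ and $t=(t_h,\dots,t_{k-1})$, put*
$$z_k=z,\qquad z_i=z_{i+1}+t_id_i,\qquad \theta_i=y_i^Tz_{i+1}/D_i.$$
*Then*
$$z^TBz=\min_t\Big\{\|z_h\|^2+\sum_iD_i\theta_i^2\Big\}.$$
*At the minimizer, $Bz=z_h+\sum_i\theta_iy_i$ and $z_h^Td_h=0$.*

**Proof** See Appendix A. □

## 3 Two slow problems

### 3.1 Prescribed iterations

The *exact line search* returns the unique $\alpha$ with $\mathcal D(x_k+\alpha d_{LM},d_{LM})=0$.

We shall prescribe points $x_{k+1}=x_k+T_kd_k$ with $T_k>0$, vectors $y_k$ with $y_k^Td_k>0$, and numbers $\nu_k>0$. The pairs $(d_i,y_i)$ determine $B^k$, and we set
$$g_k=-\nu_k\frac{B^kd_k}{d_k^TB^kd_k}.\tag{6}$$
The *slope* of $f$ on step $k$ is $\nabla f(x)^Td_k$, for $x\in[x_k,x_{k+1}]$.

**Lemma 2** *Suppose that on each step $k$:*

- *(C1) some objective has gradient $g_k$ at $x_k$;*
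- *(C2) every slope at $x_k$ is at most $-\nu_k$, and any objective with equality satisfies $\nabla f(x_{k+1})-\nabla f(x_k)=T_ky_k$;*
- *(C3) every slope at $x_{k+1}$ is nonpositive, and that of some quadratic objective is zero;*
- *(C4) every objective decreases by at least $T_k\nu_k/2$.*

*Then the method with exact line searches generates the prescribed points, with $\alpha_k=T_kd_k^TB^kd_k/\nu_k$, and (4) holds. If $\alpha_k\le1/2$, the unit step violates (4).*

**Proof** We use induction on $k$. By (C1) and (C2), condition (3) holds with a coordinate vector as multiplier. Thus $d_{LM}=\nu_kd_k/(d_k^TB^kd_k)$. By (C3), the exact line search returns $x_{k+1}$. By (C2), every optimal multiplier gives $u_k=T_ky_k$.

Conditions (C3) and (C4) imply (4). If $\alpha_k\le1/2$, the unit step does not decrease the quadratic objective in (C3). □

In both examples, $\alpha_k\le1/2$ after the first iteration. At the first iteration, the step size is at most $1/a$, and the objective in (C1) has curvature at most $10a$ along the search line. The unit step therefore violates the first condition in (4) if $a=2$, and the second if $a\le(1-\sigma)/20$.

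The constructions work for every $a\in(0,2]$. When $(1-\sigma)/20<a\le1$, we run them with $2$ in place of $a$. This preserves Assumption 1 and changes $\kappa$ by a factor bounded in terms of $\sigma$. The unit step is then always rejected, so the examples are admissible runs of the algorithm in [4].

Throughout this section, constants in $O(\cdot)$ depend only on $M$, and $o(1)$ refers to $b\to\infty$, uniformly in $a\le2$. Auxiliary symbols are local to each subsection.

### 3.2 The global rate

**Proposition 1** *For every $M\ge1$ there are $b_0,c,C>0$, depending only on $M$ and $\sigma$, with the following property. For all $0<a\le1$, $b\ge b_0$ and $K\in\mathbb N$, there is a problem satisfying Assumption 1 on which the first $K$ iterations with exact line searches satisfy (4) and*
$$\mathcal G(x_k)\ge c\Big(1-\frac{C}{\kappa^2b}\Big)^k\mathcal G(x_0)>0,\qquad 0\le k\le K.$$
*The problem has $m=n=O(K+\kappa^2b)$.*

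The iterates will oscillate along one axis and drift very slowly along another. Let $\Lambda,C_1,C_2$ be large constants depending only on $M$. The $O(\cdot)$ constants below do not depend on them once $b$ is large. Put
$$\varepsilon^2=\frac{C_1a}{b},\quad \varrho=\frac{\Lambda\varepsilon}{\sqrt a},\quad\delta=8\varepsilon\varrho,\quad\Gamma=\frac b2,\quad\mu=\frac{50a\delta^2}{\Gamma},\quad r=1-\mu.$$
Then $\varepsilon,\varrho=o(1)$ and $\mu=6400\Lambda^2C_1^2/(\kappa^2b)$.

Let $L=K+M+1+\lceil1/\mu\rceil$, and let $v,e,\omega_1,\dots,\omega_L$ be an orthonormal basis. Set $\xi_l=1$ for $l\le M$ and $\xi_l=(-1)^{l-M}$ for $l>M$. The directions are
$$d_l=\xi_lv+\varepsilon\omega_l+\delta e\quad(1\le l\le L),\qquad d_0=d_1-\pi,\qquad \pi=\tfrac{\varepsilon+\delta}{2}(\omega_1+e).$$
They are linearly independent, and $d_0^T\pi=0$. We take $x_0=0$ and the following values.

| | $k=0$ | $k=1$ | $2\le k\le L$ |
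|---|---|---|---|
| $T_k$ | $C_2\Gamma/(a\delta)$ | $\varepsilon T_0$ | $r^k$ |
| $\nu_k$ | $6aT_0\,d_0^Td_0$ | $40aT_1$ | $\Gamma r^k$ |
| $a_k$ | $a$ | $10a$ | $100a$ |

For $i,l\ge1$, define
$$\ell_{il}=\begin{cases}\max\{2^{l-i},4\varrho\}&l\le i,\\ \varrho&l=i+1,\\ 4\varrho&l>i+1,\end{cases}\qquad y_i=\frac{2a_i}{\varepsilon}\Big(\frac e2+\sum_{l=1}^L(\ell_{il}-4\varrho)\omega_l\Big).$$
Thus $y_i^Td_l=2a_i\ell_{il}$. The first pair uses
$$y_0=6a(d_0-w)-a\varepsilon d_1,$$
where $w\in e+\operatorname{span}\{\omega_1,\dots,\omega_M\}$ is determined by $y_0^Td_l=0$ for $1\le l\le M$.

It follows that $w^Td_l=1+o(1)$ for $1\le l\le M$, that $w^Td_l=\delta$ for $l>M$, and that $w^Td_0=\frac12+o(1)$. Hence $y_0^Td_0=(3+o(1))a$. Every $y_k$ has norm $O(a/\varepsilon)$.

Formula (6) and Lemma 1 give $g_0=-6aT_0d_0$ and $g_1=-\nu_1\pi/\|\pi\|^2$. For later indices we have the following estimate.

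**Lemma 3** *If $\Lambda$ is large enough and $k\ge2$, then $d_k^TB^kd_k=O(a\varrho^2)$, $\|g_k\|=O(\Gamma/\delta)$, and*
$$g_k^Td_l\le-3\Gamma r^k\qquad(l\ge1,\ l\ne k).$$

**Proof** See Appendix A. □

**Proof of Proposition 1** Let $\hat y_k=y_k-a_kd_k$, so that $\hat y_k^Td_k\ge a$. Choose a smooth function $\psi_k$ with
$$0\le\psi_k''\le\frac4{\hat y_k^Td_k},\qquad \psi_k'=0\ \text{ on }(-\infty,0],\qquad\psi_k'=T_k\ \text{ on }[T_k\hat y_k^Td_k/2,\infty).$$
For $0\le k\le L$, define
$$f_k(x)=g_k^T(x-x_k)+\frac{a_k}2\|x-x_k\|^2+\psi_k\big(\hat y_k^T(x-x_k)\big).$$
Its Hessian is at least $aI$ and has norm $O(a/\varepsilon^2)=O(b/C_1)$, which is at most $b$ for large $C_1$. Moreover, $\nabla f_k(x_k)=g_k$ and $\nabla f_k(x_{k+1})=g_k+T_ky_k$.

The last objective is $f_{L+1}(x)=\frac b2\|x\|^2+p^Tx$, where $p$ solves $d_l^T(bx_{l+1}+p)=0$ for $0\le l\le L$. It has zero slope at the end of every step.

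We verify (C2)–(C4) on each step $l$, with strict inequality in (C2) except for $f_l$. Suppose an objective is $A$-strongly convex with $AT_l\|d_l\|^2>\nu_l$. Then a nonpositive slope at $x_{l+1}$ implies the other two requirements. This settles $f_{L+1}$. It also means that only final slopes need checking for $f_k$ on steps $l<k$ with $l\in\{0,1\}$.

*The objectives $f_k$ with $2\le k\le L$.* On step $k$, the slope lies between $-\Gamma r^k$ and $-(\Gamma-200a)r^k$, as required.

Let $x$ lie on step $l\ge2$, with $l\ne k$. Since the signs $\xi_j$ alternate after index $M$,
$$(x-x_k)^Td_l=\frac{\delta^2}{\mu}(r^k-r^l)+O(r^k+r^l).$$
The term $\psi_k$ contributes $O(ar^k)$ to the slope. By Lemma 3 and $100a\delta^2/\mu=2\Gamma$,
$$\nabla f_k(x)^Td_l\le-\Gamma r^k-2\Gamma r^l+O(a)(r^k+r^l)<-\nu_l .$$

The same computation gives $\nabla f_k(x_2)^Td_1\le-2\Gamma r^2+O(a)<0$, which settles step 1. Strong convexity then yields
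$$\nabla f_k(x_1)^Td_1\le-100aT_1=-100C_2\Gamma\varepsilon/\delta.$$
Since $\pi^Td_1=O(\varepsilon^2)$ and $\pi^Td_l=O(\varepsilon\delta)$ for $l\ge2$, we also have
$$\nabla f_k(x_1)^T\pi=O(\Gamma\varepsilon/\delta+aT_1\varepsilon^2).$$
Hence $\nabla f_k(x_1)^Td_0<0$ for large $C_2$, which settles step 0.

*The objective $f_1$.* Its final slope on step 0 is $g_1^Td_0=0$. On step 1, its slope rises from $-\nu_1$ to $-\nu_1/2$.

At any point $x$ of a later step,
$$x-x_2=O(1)v+\varepsilon\sum_lt_l\omega_l+te,\qquad 0\le t_l\le1,\quad0\le t\le\delta/\mu.\tag{7}$$
Thus $a(x-x_2)^Td_l=O(\Gamma)$ for all $l\ge1$. As $y_1^Td_l>0$, we get $\hat y_1^T(x-x_2)\ge-O(\Gamma)\ge-aT_1/2$. So $\psi_1'$ has its final value $T_1$ at $x$, and
$$\nabla f_1(x)=g_1+T_1y_1+10a(x-x_2).$$
The slope on step $l\ge2$ is therefore at most
$$-40aT_1\frac{\delta}{\varepsilon+\delta}+80a\varrho T_1+O(\Gamma)\le-10C_2\Gamma+O(\Gamma)<-\nu_l.$$

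*The objective $f_0$.* Its final slope on step 0 is $-(3+o(1))aT_0$. By strong convexity, it decreases by at least $(\frac72+o(1))aT_0^2>T_0\nu_0/2$.

On later steps, (7) gives $|\hat y_0^T(x-x_1)|=O(aT_1+\Gamma/\delta)\le aT_0/2$. So $\psi_0'$ has its final value, and
$$\nabla f_0(x)=-6aT_0w+a(x-x_2).$$
The slope is at most $-5aT_0<-\nu_1$ on step 1. On step $l\ge2$, it is at most $-6C_2\Gamma+O(\Gamma)<-\nu_l$.

*Conclusion.* Lemma 2 applies, with $\alpha_0=1/(6a)$ and $\alpha_k=o(1)$ for $k\ge1$. The curvature of $f_0$ along $d_0$ is at most $a+4\hat y_0^Td_0\le10a$, as stated in Sect. 3.1.

Taking $z=x_{L+1}$ in the definition of the gap, (C4) gives
$$\mathcal G(x_k)\ge\frac\Gamma2\sum_{l=\max\{k,2\}}^Lr^{2l}\ge\frac{\Gamma r^{2k}}{8\mu}\qquad(k\le K).$$
On the other hand, (1) gives $\mathcal G(x_0)\le\|g_0\|^2/(2a)=O(C_2^2\Gamma/\mu)$. Since $r^2\ge1-2\mu$, the claim follows. □

### 3.3 The asymptotic rate

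The previous problem depends on the horizon $K$. The next one is quadratic and stays slow forever.

**Proposition 2** *For every $M\ge1$ there are $b_0,C>0$, depending only on $M$ and $\sigma$, with the following property. For all $0<a\le1$ and $b\ge b_0$, there are $5M+2$ quadratic objectives on $\mathbb R^{5M+1}$ satisfying Assumption 1, and a starting point, such that the method with exact line searches satisfies (4) and*
$$\lim_{k\to\infty}\|x_k-x^*\|^{1/k}\ge1-\frac{C}{\kappa^2}.$$

We number the iterations from $-1$. From iteration 0 on, the path repeats with period $N=4M$, up to a contraction.

Write $\mathbb R^{5M+1}$ as the orthogonal sum of $\mathbb R^M$ and the span of orthonormal vectors $v,\omega_0,\dots,\omega_{N-1}$. Let $w_0=(2,\dots,2)\in\mathbb R^M$. An index $l=jM+i$, with $0\le j\le3$ and $1\le i\le M$, belongs to *round* $j$. We obtain $w_l$ from $w_{l-1}$ by setting coordinate $i$ to $3,1,0,2$ in rounds $0,1,2,3$, respectively. Then $w_N=w_0$.

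Let $\xi_l=1$ in rounds 0 and 3, and $\xi_l=-1$ otherwise. Indices of $w,\xi,\omega,d,y$ are read modulo $N$. We call $M$ and $3M$ *long* indices and the others *short*.

The constants $C_3,\eta,C_4,\zeta,C_1$ depend only on $M$ and are fixed in this order, with $\eta,\zeta$ small and the others large. No $O(\cdot)$ constant depends on $C_1$ once $b$ is large. Put
$$\varepsilon^2=C_1a/b,\qquad\Gamma=a/\varepsilon^2,\qquad\mu=C_3\varepsilon^4.$$
For $0\le l<N$, define
$$d_l=\xi_l(v+\varepsilon w_l)+\eta\varepsilon\omega_l,\qquad T_l=\begin{cases}1&l\text{ long},\\ \eta&l\text{ short},\end{cases}$$
$$\nu_l=\Gamma c_l\|w_l-w_{l-1}\|^2,\qquad c_l=1+\frac{(M-l)\bmod 2M}{20M}.$$
Then $\nu_l=\Gamma$ at long indices, $\nu_0=4.2\,\Gamma$, and $\nu_l<4.4\,\Gamma$ always.

Let $S=\sum_{l=0}^{N-1}T_ld_l$ and $x_0=-S/\mu\neq0$. This gives $x_N=(1-\mu)x_0$. We continue by $x_{l+N}=(1-\mu)x_l$, multiplying $T_l$ and $\nu_l$ by $1-\mu$ in each new period. Since $v^TS=0$ and $\|S\|=O(\varepsilon)$,
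$$\|x_k\|=O(\varepsilon/\mu),\qquad a\,d_l^Tx_k=O(\Gamma)\qquad(0\le k\le N).\tag{8}$$

For $0\le i<N$, we specify $y_i\in\operatorname{span}\{\omega_l\}$ by its products with the directions:

- $y_i^Td_i=5a$;
- $y_i^Td_l=\varepsilon^2\vartheta_{il}$ for $i<l\le i+M$, where $\vartheta_{ii}=0$ and $\vartheta_{il}=\frac92+\xi_l\xi_{l-1}\vartheta_{i,l-1}$;
- at the remaining residues $l$, the product is $15a$ if $l$ is short, $0$ if $l$ is long and $i$ is short, and $-5a$ if both are long.

At least one remaining residue is long. We adjust the product at one such residue so that
$$y_i^Tx_i=-\nu_i.\tag{9}$$
Equation (9) is equivalent to $y_i^TS=\mu(\nu_i+\sum_{0\le l<i}T_ly_i^Td_l)$. Before the adjustment, $y_i^TS=O(a\eta+\varepsilon^2)$, because the terms of order $a$ at long indices cancel. The adjustment is therefore $O(a\eta+\varepsilon^2)$.

**Lemma 4** *Let $\eta$ be small and $b$ large. Let $B$ be obtained from the pairs $h,\dots,k-1$, where either $0\le k<N$ and $h=k-M$, or $1\le k<M$ and $h=0$. Then $d_k^TBd_k=O(\varepsilon^2)$. Moreover, for some $c>0$ depending only on $M$, the vector $g=-\nu_kBd_k/(d_k^TBd_k)$ satisfies*
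$$\begin{gathered}g^Td_k=-\nu_k,\qquad\|g\|=O(\Gamma/\varepsilon),\\ -O(\Gamma)\le g^Td_l\le-\nu_l-c\Gamma\qquad(0\le l<N,\ l\ne k).\end{gathered}\tag{10}$$

**Lemma 5** *Let $C_3$ and then $b$ be large. If $0\le k<N$ and $g$ satisfies (10), there is a symmetric $A\succeq3aI$ with*
$$\|A\|=O(\Gamma),\qquad Ax_k=g,\qquad Ad_k=y_k,\qquad d_l^TAd_l=O(a)\quad(0\le l<N).$$

**Lemma 6** *For large $b$, there is a symmetric $\bar A\succeq3aI$ with $\|\bar A\|=O(\Gamma)$, $\|\bar Ax_0\|=O(\Gamma/\varepsilon)$, and*
$$d_l^T\bar Ax_l<-\nu_l,\qquad d_l^T\bar Ax_{l+1}=0\qquad(0\le l<N).$$

**Proofs** See Appendix A. □

**Proof of Proposition 2** The method starts with an empty memory, so we first design a pair $(\bar d,\bar y)$ for iteration $-1$. Put
$$p=\zeta\varepsilon\sum_{l=M}^{N-1}\omega_l,\qquad\bar d=d_0-p,\qquad\bar y=-\frac{2ap}{\|p\|^2},\qquad q=\frac{d_0}{\|d_0\|^2}+\frac{p}{\|p\|^2}.$$
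Then $\bar y^T\bar d=2a$, $q^T\bar d=0$ and $q^Td_0=1$. Since $\bar y^Td_0=0$, the matrix built from $(\bar d,\bar y)$ maps $d_0$ to its component orthogonal to $\bar d$. Hence $g_0=-\nu_0q$ and $d_0^TB^0d_0\le\|p\|^2$.

We have $q^Td_l=1+o(1)$ for $1\le l<M$, where $\nu_l<1.1\,\Gamma$. For $M\le l<N$, we have $q^Td_l\ge\eta/(3M\zeta)-2\ge2$ if $\zeta$ is small. Thus $g_0$ satisfies (10).

For $1\le k<M$, the pair $(\bar d,\bar y)$ is still stored, but it does not affect $B^kd_k$. Indeed, $p$ and $\bar y$ are orthogonal to $d_0,\dots,d_k$. In Lemma 1, the $\theta$ of this pair therefore vanishes. Moving the coefficient $t$ of $\bar d$ to $d_0$ lowers the objective by $t^2\|p\|^2$, so $t=0$ at the minimizer. Consequently, every $g_k$ with $k\ge1$ is one of the vectors in Lemma 4, multiplied by the appropriate power of $1-\mu$.

*The homogeneous objectives.* Apply Lemma 5 to $g_0$ and to the $5M-1$ vectors of Lemma 4. Take the resulting functions $\frac12x^TAx$ as objectives, together with $\frac12x^T\bar Ax$.

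Consider an objective attached to index $k$. On step $l\ne k$ of the first period, its slope is $g^Td_l+O(a)<-\nu_l$, because $d_i^TAd_l=O(a)$ by the Cauchy–Schwarz inequality. On step $k$, its slope rises from $-\nu_k$ to $-\nu_k+5aT_k<0$, and its gradient changes by $T_ky_k$.

With Lemma 6 and homogeneity, this gives (C1)–(C3) for these objectives on all steps $k\ge0$. For quadratics, (C4) follows from (C2) and (C3).

*The first iteration.* Let $x_{-1}=x_0-T\bar d$ and $\nu_{-1}=2aT$. The objective built from $g_0$ has zero slope along $\bar d$ at $x_0$. The other homogeneous objectives do not depend on $\zeta$ and have gradients of norm $O(\Gamma/\varepsilon)$ at $x_0$. For small $\zeta$, they satisfy
$$\nabla f(x_0)^T\bar d\le-\nu_0+O(\zeta\Gamma)<0.$$
By strong convexity, all the homogeneous objectives have slope at most $-3aT<-\nu_{-1}$ at $x_{-1}$.

The last objective is the quadratic with gradient $-2aT\bar d/\|\bar d\|^2$ at $x_{-1}$ and Hessian
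$$aI+\frac{\hat y\hat y^T}{\hat y^T\bar d},\qquad\hat y=\bar y-a\bar d.$$
This Hessian maps $\bar d$ to $\bar y$, is at least $aI$, and has norm $O(\Gamma)$. The gradient at $x_0$ is
$$-2aT\big(\bar d/\|\bar d\|^2+p/\|p\|^2\big).$$
It is orthogonal to $\bar d$, so (C1)–(C4) hold on step $-1$.

The product of this gradient with $d_l$ is $-2aT(q^Td_l+o(1))\le-aT$ for every $l\ge0$. The path after $x_0$ is bounded and independent of $T$. For large $T$, the last objective therefore has slope below $-5\Gamma$ on all later steps.

*Conclusion.* All the Hessians have norm $O(\Gamma)=O(b/C_1)\le b$. Lemma 2 applies, with $\alpha_{-1}=\|\bar d\|^2/(2a)$ and $\alpha_k=O(\varepsilon^2/\Gamma)$ for $k\ge0$. The last objective has curvature at most $2a$ along $\bar d$, as needed in Sect. 3.1.

The iterates converge to $x^*=0$, and
$$\lim_k\|x_k\|^{1/k}=(1-\mu)^{1/N}\ge1-C_3C_1^2/\kappa^2.\qquad\square$$

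## 4 Convergence analysis

We now show that neither example can be made slower by more than a constant factor. Consider any run satisfying (4) under Assumption 1, in which no iterate is Pareto-stationary. Put
$$c_0=\gamma(1-\sigma),\qquad q_k=\frac{s_k^TB^ks_k}{\|s_k\|^2},\qquad\Delta_k=\min_j[f_j(x_k)-f_j(x_{k+1})].$$
By (3), $\mathcal D(x_k,s_k)=g_k^Ts_k$. The second condition in (4) gives $(1-\sigma)|g_k^Ts_k|\le b\|s_k\|^2$. Hence
$$\Delta_k\ge\gamma|g_k^Ts_k|\ge\frac{c_0}{b}\frac{(g_k^Ts_k)^2}{\|s_k\|^2}=\frac{c_0}{b}\,q_k\,g_k^TH^kg_k.\tag{11}$$

We control $q_k$ by the determinant argument used for full-memory BFGS [15, 16], accounting for the discarded pair.

**Lemma 7** *For every $K$, we have $\prod_{k<K}q_k\ge(2\kappa)^{-K}(2b)^{-M}$.*

**Proof** Let $\tilde B$ be the update of $B^k$ by $(s_k,u_k)$. Then
$$\det\tilde B=\frac{s_k^Tu_k}{s_k^TB^ks_k}\det B^k\ge\frac{a}{q_k}\det B^k.$$
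If $k<M$, then $\tilde B=B^{k+1}$.

Let $k\ge M$. The last $M$ updates act on inverse matrices as $H\mapsto V^THV+R$, with $R\succeq0$. In particular, $H^{k+1}=V^TV+R$, which implies $VB^{k+1}V^T\preceq I$. By (5), the update of $I$ by the oldest pair is at most $I+ww^T$, with $\|w\|^2\le b$. Thus
$$\tilde B^{-1}\succeq H^{k+1}-\frac{V^Tww^TV}{1+\|w\|^2},$$
and taking determinants gives $\det\tilde B\le(1+b)\det B^{k+1}$.

In both cases, $q_k\ge\det B^k/(2\kappa\det B^{k+1})$. The product telescopes. Finally, $B^K\preceq I+\sum_iu_iu_i^T/(s_i^Tu_i)$, with at most $M$ terms, so $\det B^K\le(1+b)^M$. □

**Proposition 3** *Under Assumption 1, for every $K\ge M\log_2(2b)$,*
$$\mathcal G(x_K)\le\exp\Big(-\frac{c_0K}{4M\kappa^2b}\Big)\mathcal G(x_0).$$

**Proof** Since $\|B^k\|\le1+Mb\le2Mb$, inequality (1) gives $g_k^TH^kg_k\ge\mathcal G(x_k)/(M\kappa)$. By the definition of the gap and (11),
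$$\mathcal G(x_{k+1})\le\mathcal G(x_k)-\Delta_k\le\exp\Big(-\frac{c_0q_k}{M\kappa b}\Big)\mathcal G(x_k).$$
Lemma 7 and the arithmetic–geometric mean inequality give $\sum_{k<K}q_k\ge K/(4\kappa)$. □

**Remark 2** For fixed $M,\gamma,\sigma$, large $b$ and small $\epsilon$, Propositions 1 and 3 give the worst-case iteration count $\Theta(\kappa^2b\log(1/\epsilon))$. If no pairs are stored, then $B^k=I$, and (1) and (11) give $\mathcal G(x_{k+1})\le(1-2c_0/\kappa)\mathcal G(x_k)$. So, for $a=1$, storing even one pair raises the worst-case dependence from $\kappa$ to $\kappa^3$.

Near the limit, each Hessian is almost constant. Its symmetry then relates the stored pairs to the error, and this removes the factor $b$. No regularity of the multipliers is needed.

**Proposition 4** *Under Assumption 1,*
$$\limsup_{k\to\infty}\|x_k-x^*\|^{1/k}\le\exp\Big(-c_0\min\Big\{\frac1{34\kappa^2},\frac1{6Mb}\Big\}\Big).$$
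*For $M\le5\kappa$, the bound is $\exp(-c_0/(34\kappa^2))$.*

**Proof** Let $e_k=x_k-x^*$ and $G_j=\nabla f_j(x^*)$. Let $\Lambda^*$ be the set of $\lambda$ in the simplex with $\sum_j\lambda_jG_j=0$, and let $J$ be the union of their supports. The set $\Lambda^*$ is nonempty and convex, so some $\lambda^\circ\in\Lambda^*$ is positive on $J$. Define
$$W_k=\min_{\lambda\in\Lambda^*}\sum_j\lambda_j[f_j(x_k)-f_j(x^*)].$$
Then $W_k\ge\frac a2\|e_k\|^2$ and $W_k-W_{k+1}\ge\Delta_k$.

By (5) and the finite memory, $B^k$ and $H^k$ are uniformly bounded. Since $\Delta_k\to0$, inequality (11) gives $g_k\to0$. By compactness, there are $\bar\lambda^k\in\Lambda^*$ with $\lambda^k-\bar\lambda^k\to0$.

The differences $f_j(x_k)-f_j(x^*)$ are nonnegative. For $j\in J$ they are $O(\|e_k\|^2)$, because their $\lambda^\circ$-average is. Strong convexity therefore gives, for large $k$,
$$g_k^Te_k\ge\sum_{j\in J}\lambda_j^k[f_j(x_k)-f_j(x^*)]+\frac a2\|e_k\|^2\ge W_k.\tag{12}$$

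Since $s_k$ is a descent direction, $G_j^Ts_k\le b\|e_k\|\|s_k\|$ for every $j$. Together with $\sum_j\lambda_j^\circ G_j=0$, this gives $G_j^Ts_k=O(\|e_k\|\|s_k\|)$ for $j\in J$. The same estimate holds when $\lambda_j^k>0$, because such a $j$ maximizes $\nabla f_j(x_k)^Ts_k$. Hence
$$\sum_j\lambda_j^kG_j^Ts_k=\sum_j(\lambda_j^k-\bar\lambda_j^k)G_j^Ts_k=o(\|e_k\|\|s_k\|).$$

Let $A_k=\sum_j\lambda_j^k\nabla^2f_j(x^*)$. Then
$$u_k=A_ks_k+o(\|s_k\|),\qquad g_k=\sum_j\lambda_j^kG_j+A_ke_k+o(\|e_k\|).$$
By the symmetry of $A_k$,
$$u_k^Te_{k+1}=g_k^Ts_k+u_k^Ts_k+o(\|e_k\|\|s_k\|).$$

Descent and strong convexity give $a\|s_k\|^2\le2|g_k^Ts_k|$. With (4) and (5), it follows that
$$\frac{1-\sigma}{\kappa}|g_k^Ts_k|\le u_k^Ts_k\le2\kappa|g_k^Ts_k|.$$
As $g_k^Ts_k$ and $u_k^Ts_k$ have opposite signs, we obtain
$$\frac{(u_k^Te_{k+1})^2}{u_k^Ts_k}\le\frac{6\kappa}{1-\sigma}|g_k^Ts_k|+o(\|e_k\|^2)\le\frac{6\kappa}{c_0}(W_k-W_{k+1})+o(W_k).$$

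Apply Lemma 1 to the pairs $(s_i,u_i)$, with $z=e_k$ and all $t_i=-1$, so that $z_i=e_i$. Writing $R_k=\log(W_{k-M}/W_k)$, we get for large $k$
$$e_k^TB^ke_k\le\frac3aW_{k-M}+\frac{6\kappa}{c_0}(W_{k-M}-W_k)\le\frac3aW_k\exp(3bR_k/c_0).$$
By (12) and the Cauchy–Schwarz inequality, $g_k^TH^kg_k\ge W_k^2/(e_k^TB^ke_k)$. Then (11) yields
$$\log\frac{W_k}{W_{k+1}}\ge\frac{\Delta_k}{W_k}\ge\frac{c_0q_k}{3\kappa}\exp(-3bR_k/c_0).\tag{13}$$

Let $\rho=\liminf_KK^{-1}\log(W_0/W_K)$, which we may assume finite. Note that $\sum_{M\le k<K}R_k\le M\log(W_0/W_K)$. We average (13) over $k$, apply the arithmetic–geometric mean inequality and Lemma 7, and pass to a subsequence attaining $\rho$. This gives
$$\rho\ge\frac{c_0}{6\kappa^2}\exp(-3Mb\rho/c_0).$$
Thus either $\rho\ge c_0/(3Mb)$ or $\rho\ge c_0/(17\kappa^2)$. The bound follows from $\|e_k\|^2\le2W_k/a$, and the last statement follows from $b\le\kappa$. □

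## 5 Conclusions

For each fixed memory size and large $b$, we have determined how far the R-linear rate in [4] can be improved under Assumption 1. The best rate valid over a whole run is $1-\Theta(1/(\kappa^2b))$. The best asymptotic factor is $1-\Theta(1/\kappa^2)$, even for quadratic objectives and exact line searches. Both are worse than the guarantee for steepest descent.

These are worst-case statements for specially chosen problems and starting points, so they do not conflict with the good numerical results in [4]. We have not determined the sharp dependence on $M$, nor the rates for two objectives. It also remains open whether the order $\kappa^2b$ can be attained with a bounded number of objectives.

## A Proofs of technical results

### Lemma 1

**Proof** Let $B^+$ be the update of $B$ by a pair $(d,y)$, and let $D=y^Td$. Then
$$z^TB^+z=\min_t\,(z+td)^TB(z+td)+(y^Tz)^2/D.$$
At the unique minimizer, $d^TB(z+td)=0$ and $B^+z=B(z+td)+(y^Tz/D)y$. Applying these identities from the newest pair to the oldest proves the claim. □

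### Lemma 3

**Proof** Apply Lemma 1 with $z=d_k$ and $h=\max\{0,k-M\}$, and write $t_k=1$. For every $t$ we have $\theta_{k-1}=\varrho$. If $h=0$, then $k\le M$, so also $\theta_0=0$.

We build a trial vector. For $i=k-2,\dots,\max\{h,1\}$, set $t_{i+1}=-4\sum_{j\ge i+2}t_j$, which makes $\theta_i=0$. If $h=0$, set $t_1=0$. Finally, choose $t_h$ so that $v^Tz_h=0$. All these coefficients are $O(1)$, so $\|z_h\|=O(\varepsilon)$.

The minimizer does at least as well. It therefore satisfies
$$\|z_h\|=O(\varepsilon),\qquad\theta_i=O(\varepsilon/\sqrt a)=O(\varrho/\Lambda)\quad(i\le k-2).$$
Each $d_l$ is within $O(\varepsilon)$ of $d_h$ or $-d_h$, and $z_h^Td_h=0$. Hence $z_h^Td_l=O(\varepsilon^2)=O(a\varrho^2/\Lambda^2)$.

For $l\ge1$ and $\max\{h,1\}\le i\le k-2$, we have $\ell_{k-1,l}\ge\varrho$ and $\ell_{il}\le2^{M+2}\ell_{k-1,l}$. It follows that
$$d_l^TB^kd_k=2a_{k-1}\varrho\,\ell_{k-1,l}\,(1+O(1/\Lambda)).$$
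Now $\ell_{k-1,k}=\varrho$, while $\ell_{k-1,l}\ge4\varrho$ for $l\ne k$. This proves the first and last claims. The norm bound follows from $\|B^kd_k\|=O(\varepsilon+a\varrho/\varepsilon)=O(a\varrho/\varepsilon)$. □

### Lemma 4

**Proof** Apply Lemma 1 with $z=d_k$ and $t_k=1$. Replace the variable $t_h$ by $\tau=\varepsilon^{-1}\sum_{j=h}^kt_j\xi_j$. We have
$$\frac{z_h}{\varepsilon}=\tau v+\sum_{j=h}^kt_j(\xi_jw_j+\eta\omega_j),\qquad5a\,\theta_i=\varepsilon^2\sum_{j>i}t_j\vartheta_{ij}.$$
Let $\eta\to0$ and $\varepsilon^2/a\to0$. The objective in Lemma 1, divided by $\varepsilon^2$, converges coefficientwise to
$$\tau^2+\Big\|\sum_{j=h+1}^kt_j\xi_j(w_j-w_h)\Big\|^2.$$
The increments $w_j-w_{j-1}$, for $h<j\le k$, lie on distinct coordinate axes. This quadratic is therefore strictly convex, and the minimizers converge. In the limit, $\tau=0$, $t_{k-1}=-\xi_k\xi_{k-1}$, and all earlier coefficients vanish. Hence
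$$z_h/\varepsilon\to\xi_k(w_k-w_{k-1}),\qquad5a\,\theta_i/\varepsilon^2\to\tfrac92.$$

Using $z_h^Td_l=z_h^T(d_l-\xi_l\xi_hd_h)$, we find that $d_l^TBd_k/\varepsilon^2$ tends to
$$Q_l=P_l+\frac92\sum_{i=h}^{k-1}\ell_{il},\qquad P_l=\xi_k\xi_l(w_k-w_{k-1})^T(w_l-w_h),$$
where $\ell_{il}\in\{-1,0,1,3\}$ is the limit of $y_i^Td_l/(5a)$. In particular, $Q_k=\|w_k-w_{k-1}\|^2$, so $g^Td_l/\Gamma\to-c_kQ_l$.

It remains to check that $c_kQ_l>\nu_l/\Gamma$ for $l\ne k$. We use $|P_l|\le6$, and $P_l=0$ for $h\le l<k$. Intervals are read modulo $N$.

If $l$ is short, then all $\ell_{il}\ge0$ and $\nu_l/\Gamma<4.4$. There are three cases.

- If $l\in[h,k-1]$, then $Q_l\ge9/2$.
- If $l\notin[h,h+M]$, then $\ell_{hl}=3$, so $Q_l\ge15/2$.
- Otherwise $h=0$ and $k<l<M$. Then $Q_l=1$ and $c_k>c_l=\nu_l/\Gamma$.

If $l$ is long, then $\nu_l/\Gamma=1$. There are two cases.

- If $k$ is in round 0 or 2, then $[h,k-1]$ contains no long index. We have $Q_l=1$ at the long index ending that round, and $Q_l=2$ at the other. In the first case, $l\neq k$ forces $k$ to be short, so $c_k>1$.
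- If $k$ is in round 1 or 3, then $[h,k-1]$ contains exactly one long index. There $Q_l=9/2$, and at the other long index $Q_l=6-9/2=3/2$.

These finitely many inequalities are strict. They therefore hold with a uniform margin once $\eta$ and $\varepsilon^2/a$ are small. With $\eta$ fixed, $\|y_i\|=O(a/\varepsilon)$, so $\|Bd_k\|=O(\varepsilon)$ and $\|g\|=O(\Gamma/\varepsilon)$. □

### Lemma 5

**Proof** The vector $-\mu x_k$ is a combination of $d_0,\dots,d_{N-1}$ with coefficients at least $(1-\mu)T_l$. By (10), $g^Tx_k\ge\Gamma/\mu$. By (8), $a\|x_k\|^2=O(\Gamma/(C_3\mu))$, with a constant independent of $\eta$ and $\zeta$. Fix $C_3$ so that $3a\|x_k\|^2\le\Gamma/(2\mu)$.

Let $Z=[d_k,\ x_k]$ and $Y=[Y_1,\ Y_2]=[y_k,\ g]-3aZ$. By (9), $Z^TY$ is symmetric. Its diagonal entries are at least $a$ and $\Gamma/(2\mu)$, and its off-diagonal entry is $O(\Gamma)$. Since $\mu\Gamma/a=o(1)$,
$$Z^TY\succeq\operatorname{diag}\big(a/2,\ \Gamma/(4\mu)\big).$$

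Set $A=3aI+Y(Z^TY)^{-1}Y^T$. Then $AZ=[y_k,\ g]$, and
$$0\preceq A-3aI\preceq\frac2aY_1Y_1^T+\frac{4\mu}{\Gamma}Y_2Y_2^T.$$
The remaining claims follow from
$$\|Y_1\|=O(a/\varepsilon),\quad\|Y_2\|=O(\Gamma/\varepsilon),\quad Y_1^Td_l=O(a),\quad Y_2^Td_l=O(\Gamma).\qquad\square$$

### Lemma 6

**Proof** Let $\beta=C_4\Gamma$, $A_0=3aI+\beta vv^T$, and $\phi_l=d_l^TA_0x_{l+1}=O(\beta)$. Since $v^Tx_0=v^Tx_N=0$, estimate (8) gives
$$E:=\sum_{l=0}^{N-1}T_l\phi_l=\frac\beta2\sum_{l=0}^{N-1}T_l^2+O(\Gamma).$$
Choose $C_4>5/\eta$ so large that $E\ge\beta/2$.

For $X>0$ with $E/2\le\mu X^2\le2E$, define
$$X_N=X,\qquad X_l=X_{l+1}+T_l\phi_l/X_{l+1}.$$
Then $X_l=X(1+O(\mu))$, and
$$X\,(X_0-X_N-\mu X_0)=E-\mu X^2+O(\mu\beta).$$
The right-hand side changes sign on the allowed interval. Hence some $X$ gives $X_N=(1-\mu)X_0$.

With this value, put
$$\pi=-\sum_{l=0}^{N-1}\frac{\phi_l}{\eta\varepsilon X_{l+1}}\,\omega_l,\qquad\bar A=A_0+\pi\pi^T.$$
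We have $\pi^T(x_{l+1}-x_l)=X_{l+1}-X_l$ and $\pi^Tx_0=-\pi^TS/\mu=X_0$. Thus $\pi^Tx_l=X_l$, and
$$d_l^T\bar Ax_{l+1}=\phi_l+X_{l+1}\pi^Td_l=0.$$
Consequently, $d_l^T\bar Ax_l=-T_ld_l^T\bar Ad_l\le-\eta\beta<-\nu_l$. The norm bounds follow from (8), $\|\pi\|^2=O(a)$ and $X_0\|\pi\|=O(\Gamma/\varepsilon)$. □
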